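# Unconditional Obfuscation, Witness Encryption, and Hardness of Learning for AC⁰[p]

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets [16] showed that witness encryption for NP is equivalent to a strong form of NP-hardness of learning. They asked whether non-trivial witness encryption against restricted circuit classes can be obtained unconditionally. We show that it can, for constant-depth circuits with $\mathsf{MOD}_p$ gates and every prime $p$. In fact, we obtain the stronger primitive of indistinguishability obfuscation.

Our main result turns any $\mathsf{AC}^0[p]$ circuit of size $\lambda$ into a probabilistic polynomial of degree $\mathrm{polylog}\,\lambda$ that hides the circuit. If two circuits compute the same function, then no degree-$\lambda$ test on the coefficients distinguishes their polynomials with advantage above $2^{-\lambda}$. With quasi-polynomial overhead, and with no assumption, oracle or setup, this gives:

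- indistinguishability obfuscation for $\mathsf{AC}^0[p]$, evaluated in $\mathsf{AC}^0[p]$ and secure against subexponential-size $\mathsf{AC}^0[p]$;
- witness encryption for NP with depth-three decryption, secure against the same adversaries;
- hardness of improper learning from a worst-case assumption: unless NP has randomized quasi-polynomial-time algorithms, depth-three $\mathsf{AC}^0[p]$ circuits cannot be weakly PAC learned in quasi-polynomial time by $\mathsf{AC}^0[p]$ circuits of any constant depth.

The security proof is a black-box reduction from the average-case hardness of a function in $\mathsf{NC}^1$. We instantiate it with the recent correlation bound of Chattopadhyay, Hatami, Lee, Lovett, Tal, and Viola [9].

**Keywords and phrases** witness encryption, indistinguishability obfuscation, improper PAC learning, probabilistic polynomials

## 1 Introduction and Background

Circuit lower bounds are the only known source of cryptography that is provably secure against a circuit class. They have yielded pseudorandom generators and, more recently, public-key encryption. In this work we show that they also yield obfuscation and witness encryption, and therefore worst-case hardness of improper learning.

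**Witness encryption and hardness of learning**

In witness encryption (WE) [14], a bit is encrypted under an instance of an NP language. Any witness decrypts it, and the bit is hidden if there is no witness. WE follows from indistinguishability obfuscation (iO) [3, 13], which asks that equivalent circuits have indistinguishable obfuscations.

In the Computational Gap Learning problem (CGL) of Applebaum, Barak, and Xiao [2], one is given a sampler of labeled examples. The task is to decide whether a small circuit predicts the labels, or whether even much larger circuits do no better than guessing. A reduction to CGL is *half-Levin* if it also converts witnesses into predictors. Goldberg and Kabanets proved that these two topics are the same.

▶ **Theorem 1** ([16], informal). *A language in* NP *has witness encryption secure against polynomial-size circuits if and only if a single honest half-Levin reduction maps it to* CGL *with every polynomial gap.*

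Neither side is known unconditionally. The unconditional hardness results for circuits in [21, 16] allow the hypothesis to exceed the concept in size by a factor of only $n^{o(1)}$, and they are not known to give any WE [16, Remark 11]. Goldberg and Kabanets therefore asked about unconditional WE against restricted circuit classes [16, Section 4].

**Cryptography against restricted circuits**

That question is interesting only if the adversary is strong enough to run the decryption algorithm. Otherwise one can ignore the instance and mask the message with the value of a function that the adversary cannot compute. Likewise, the adversary of an obfuscator should be able to evaluate the obfuscated program.

Under this requirement, it is not clear how a lower bound can help. The adversary is non-uniform, so it can use whatever a witness would have supplied, and its failure must come from the fact that no witness exists. Statistical hiding is not an option either: statistically secure iO for 3-CNFs would collapse the polynomial hierarchy [18].

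### 1.1 Our Results

Throughout, $p$ is a fixed prime, $\lambda$ is sufficiently large, and *quasi-polynomial* means $2^{\mathrm{polylog}\,\lambda}$. A *test of degree $k$* is a $\{0,1\}$-valued polynomial of degree at most $k$ over $\mathbb{F}_p$. A test is applied to a polynomial by giving it the list of coefficients.

**Obfuscation**

Razborov [29] and Smolensky [33] showed that $\mathsf{AC}^0[p]$ circuits have probabilistic polynomials of polylogarithmic degree. Our main theorem says that these polynomials can be made to hide the circuit.

▶ **Theorem 2.** *For every prime $p$ and constant $d$, there is a randomized quasi-polynomial-time algorithm $\mathsf{Obf}$ with the following properties. Given $\lambda$ and an $n$-input $\mathsf{AC}^0[p]$ circuit $C$ of depth at most $d$ and size at most $\lambda$, it outputs an $n$-variate polynomial over $\mathbb{F}_p$ of degree $\mathrm{polylog}\,\lambda$.*

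1. *For every $w\in\{0,1\}^n$, $\Pr[\mathsf{Obf}(C)(w)\ne C(w)]\le\lambda^{-2}$.*
2. *If two such circuits $C$ and $C'$ compute the same function, then every test of degree $\lambda$ distinguishes $\mathsf{Obf}(C)$ from $\mathsf{Obf}(C')$ with advantage at most $2^{-\lambda}$.*
3. *For fixed $C$, every coefficient of $\mathsf{Obf}(C)$ is a polynomial of degree $\mathrm{polylog}\,\lambda$ in the random choices of the algorithm.*

Evaluation at $w$ is *linear* in the coefficients. The test may have degree $\lambda$ and may depend arbitrarily on $C$ and $C'$.

▶ **Corollary 3.** *For every prime $p$ and constant $d$, there is a quasi-polynomial-time obfuscator for $\mathsf{AC}^0[p]$ circuits of depth at most $d$ and size at most $\lambda$ such that:*

- *with probability at least $1-2^{-\lambda}$, the obfuscated program is correct on all inputs;*
- *for every constant $d'$, $\mathsf{AC}^0[p]$ circuits of depth $d'$ and size $2^{\lambda^{1/(2d')}}$ distinguish obfuscations of equivalent circuits with advantage at most $2^{-\lambda^{1/(2d')}}$;*
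- *both the evaluator and the sampling of an obfuscation of a fixed circuit are computed by quasi-polynomial-size $\mathsf{AC}^0[p]$ circuits.*

**Witness encryption**

▶ **Corollary 4.** *Every language in* NP *has a quasi-polynomial-time witness encryption scheme with decryption error $2^{-\lambda}$ and the security of Corollary 3, where $\lambda$ is polynomial in the instance length. For a fixed witness, decryption is a depth-three $\mathsf{OR}\circ\mathsf{AND}\circ\mathsf{MOD}_p$ circuit of size linear in the ciphertext length.*

**Hardness of improper learning**

The easy direction of Theorem 1 now gives a deterministic half-Levin reduction to the $\mathsf{AC}^0[p]$ version of CGL.

▶ **Corollary 5.** *There are a constant $\varepsilon>0$ and a deterministic quasi-polynomial-time algorithm that maps a CNF $\varphi$ to a sampler of labeled examples in $\{0,1\}^M\times\{0,1\}$, with $M\ge|\varphi|$, as follows.*

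- *From any satisfying assignment, one can compute in quasi-polynomial time a depth-three $\mathsf{AC}^0[p]$ circuit of size $O(M)$ that predicts the label with probability at least $1-2^{-|\varphi|}$.*
- *If $\varphi$ is unsatisfiable, then every $\mathsf{AC}^0[p]$ circuit of depth at most $(\log M)^{\varepsilon}$ and size $2^{\mathrm{polylog}\,M}$ predicts the label with probability at most $1/2+2^{-(\log M)^{\omega(1)}}$.*

▶ **Corollary 6.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPTIME}[2^{\mathrm{polylog}\,n}]$. Then no algorithm running in time $2^{\mathrm{polylog}\,M}$ PAC learns linear-size depth-three $\mathsf{AC}^0[p]$ circuits on $M$ inputs by $\mathsf{AC}^0[p]$ circuits of depth $(\log M)^\varepsilon$, even to accuracy $1/2+2^{-\mathrm{polylog}\,M}$.*

**A general reduction**

The construction is built around a hard function $h$, and the proof uses nothing else about the adversary.

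▶ **Theorem 7.** *Let $h$ be any balanced Boolean function given by a fan-in-two formula of depth $O(\log\lambda)$. There is an algorithm $\mathsf{Obf}_h$ with the efficiency and properties 1 and 3 of Theorem 2 such that, for equivalent $C,C'$ and every Boolean function $A$,*
$$\big|\Pr[A(\mathsf{Obf}_h(C))=1]-\Pr[A(\mathsf{Obf}_h(C'))=1]\big|\le 2^{3\lambda}\cdot\max_\Phi\,\mathrm{corr}(A\circ\Phi,h).$$
*Here $\Phi$ ranges over polynomial maps of degree $O(\log\log\lambda)$ over $\mathbb{F}_p$.*

For example, suppose an explicit $\mathsf{NC}^1$ function on $L$ bits had correlation $2^{-L^{\Omega(1)}}$ with quasi-polynomial-size $\mathsf{ACC}^0$ or $\mathsf{TC}^0$. Then our obfuscator and WE scheme would be secure against that class. No such bound is known.

▶ Remark 8. Our overhead is quasi-polynomial, so Corollary 5 gives NP-hardness under quasi-polynomial-time reductions, not polynomial-time ones. Correctness holds with exponentially small error, whereas [16] work with perfect correctness. We claim no security against general polynomial-size circuits.

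### 1.2 Related Work

General iO, and hence WE, is known from cryptographic assumptions [25]. WE for NP is known unconditionally in idealized models, including oracle worlds [22] and, by recent work of Hair and Sahai [20], the generic group model. The latter follows Barta, Ishai, Ostrovsky, and Wu [4], who decrypt with a linear test that usually avoids some added noise. Our ciphertexts have that form too, but they are given in the clear. Unconditional iO is known for classes with efficiently computable canonical forms, such as ordered binary decision diagrams [18].

Degwekar, Vaikuntanathan, and Vasudevan [12] studied cryptography in which the honest parties and the adversary lie in the same circuit class. Datta [11] and Lin [27] recently obtained unconditional public-key encryption in $\mathsf{AC}^0$ against $\mathsf{AC}^0$. To our knowledge, no unconditional WE for NP, or iO for a class containing CNFs, has been published in this setting.

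Worst-case hardness of learning has been shown for DNFs by ORs of halfspaces [1] and for noisy parities by constant-degree polynomials [19]. The standard tool for passing from linear to higher-degree hypotheses, Viola's generator [34], stops at logarithmic degree, which is too low for $\mathsf{AC}^0[p]$. Cavalar, de Rezende, Gray, and Santhanam [8] treat monotone circuits by a subexponential-time reduction from SAT. Hardness for unrestricted hypotheses is known under cryptographic and average-case assumptions (e.g. [26, 10]).

We borrow several ideas. The one recent ingredient is the correlation bound of [9]. Polynomials whose output distribution depends only on a function value are the randomizing polynomials of Ishai and Kushilevitz [24], and we make them exact by symmetry, in the manner of von Neumann [35]. Hybrid arguments over all inputs appear in [15, 7], and splitting a program along a tree of prefixes appears in [28]. Our noise has hidden modes, as in somewhere statistically binding hashing [23]. It is built from the Shamir–Shen interactive proof [31, 32], scaled down as in [17], from recursive secret sharing [30, 6], and from instance hiding by low-degree extensions [5].

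### 1.3 Overview of Techniques

Let $P(x,\rho)$ be a low-degree polynomial in an input $x$ and coins $\rho$ that usually equals $C(x)$. We replace each coin $\rho_i$ by a random polynomial $U_i(x)$ of small degree $\delta$, and we output
$$E(x)+P(x,U_1(x),U_2(x),\dots).$$
Here $E$ is a noise polynomial that vanishes at each point with high probability.

A *shift* replaces one coin $\rho_i$ by $\rho_i+f$, where $f$ has low degree and does not involve $\rho_i$. If the $U_i$ were truly random functions, a shift would not change the output distribution. We show that the polynomials for equivalent circuits are joined by a long chain of shifts, and that the noise makes each shift undetectable.

**Joining equivalent circuits**

The error probability of a Razborov–Smolensky polynomial depends on the values of internal gates, so it can reveal the circuit. We first construct polynomials whose error distribution is exactly the same for all circuits and all inputs (Section 3.1). On each fixed input, the polynomials for equivalent circuits are then joined by shifts.

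Next we pass from one input to all inputs (Section 3.2). We restrict a polynomial to a subcube, in such a way that it is harmless noise outside the subcube. A few shifts split a subcube into two halves, or merge the halves again. A depth-first traversal of the cube gives a chain of length $2^n\mathrm{poly}\,\lambda$ in which all degrees stay polylogarithmic.

**Hiding a shift**

The difficulty is that a shift adds to $U_i$ a polynomial of degree much larger than $\delta$. We therefore make $U_i$ behave as if its degree were larger (Section 3.3).

The noise is $E=\sum_j Z_jr_j$, where the $Z_j$ are indicators of very sparse sets and the $r_j$ are random polynomials. It absorbs low-degree combinations of the $Z_j$. For each $f$ in a family whose span contains all polynomials of degree $\delta+1$, the noise has a special mode in which $f$ has degree only $\delta$ modulo the $Z_j$. In that mode, adding $f$ to $U_i$ has no effect. Repeating this step raises the degree as far as we need.

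The special mode must be indistinguishable from the real noise. We secret-share a description of $f$ along the game tree of an interactive proof that $h(z)=1$, and we use the shares to define the $Z_j$. If $h(z)=0$, the shares in use are independent of $f$. If $h(z)=1$, they give the special mode. Which shares are in use is a low-degree function of $z$, so a test that detects the mode correlates with $h$. The exponentially small correlation bound of [9] then pays for the exponentially long chain.

## 2 Preliminaries

We fix $p$ and $d$. Constants hidden in $O(\cdot)$, $\mathrm{poly}$ and $\mathrm{polylog}$ may depend on them. We write $[\,\cdot\,]$ for the $0/1$ indicator of a statement.

Algorithms may draw uniform bits and uniform elements of $\mathbb{F}_p$. In Theorem 2 and its corollaries, each field element can be replaced by a sum of $\lambda^3$ random bits modulo $p$. This increases no degree and changes probabilities by $2^{-\Omega(\lambda^3)}$, which the bounds absorb.

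### 2.1 Circuits and Polynomials

An $\mathsf{AC}^0[p]$ circuit has constants, NOT gates, and unbounded fan-in AND, OR and $\mathsf{MOD}_p$ gates. A $\mathsf{MOD}_p$ gate outputs 1 when the sum of its inputs is nonzero modulo $p$. Size counts inputs, gates and wires, so $n\le\lambda$.

Let $R_k$ be the space of functions $\{0,1\}^n\to\mathbb{F}_p$ of degree at most $k$, written as lists of coefficients of multilinear monomials. A Boolean circuit receives a coefficient $a\in\{0,\dots,p-1\}$ as the string $1^a0^{p-1-a}$. Every function on $\mathbb{F}_p^m$ has degree at most $(p-1)m$. We write
$$\mathrm{Adv}_A(X,Y)=\big|\Pr[A(X)=1]-\Pr[A(Y)=1]\big|.$$

For Boolean functions $g,h$, let $\mathrm{corr}(g,h)=|\mathbb{E}_z(-1)^{g(z)+h(z)}|$. If $h$ is balanced, this is the advantage of $g$ in distinguishing the uniform distributions on $h^{-1}(0)$ and $h^{-1}(1)$.

▶ **Lemma 9** ([29, 33]). *Let $A$ be an $\mathsf{AC}^0[p]$ circuit of size $S$ and depth $d'$, and let $\beta\ge1$ be an integer. There is a distribution over $\{0,1\}$-valued polynomials over $\mathbb{F}_p$ of degree at most $((p-1)\beta)^{d'}$ that disagrees with $A$ on each input with probability at most $S2^{-\beta}$.*

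▶ **Lemma 10** ([9, Theorem 1]). *Let $h$ be the XOR of $k$ majorities on disjoint blocks of $\ell$ bits, with $\ell$ odd. Over any field, every polynomial $g$ of degree at most $t$ that is $\{0,1\}$-valued on Boolean inputs satisfies $\mathrm{corr}(g,h)\le(4t/\sqrt\ell)^k$.*

We also need a standard interpolation fact.

▶ **Lemma 11.** *Let $\sigma=(p-1)s$ and $\delta=\lfloor2\sigma/3\rfloor$. Let $\mathsf{Tail}\subseteq\mathbb{F}_p^s$ consist of the vectors whose entries, read in $\{0,\dots,p-1\}$, sum to more than $\delta$. Then $\mathsf{Tail}$ has density at most $\exp(-s/18)$. Every $G:\mathbb{F}_p^s\to\mathbb{F}_p$ is the sum of a function of degree at most $\delta$ and a function supported on $\mathsf{Tail}$.*

**Proof.** The sum of the entries has mean $\sigma/2$, so the first claim is Hoeffding's inequality with deviation $\sigma/6$.

For $a\in\{0,\dots,p-1\}^s$, the function $\prod_i\binom{y_i}{a_i}$ has degree $\sum_ia_i$. It equals 1 at $y=a$, and it vanishes unless $y\ge a$ coordinatewise. These functions therefore form a basis, and those of degree above $\delta$ are supported on $\mathsf{Tail}$. ◀

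### 2.2 Samplers and Shifts

▶ **Definition 12** (Samplers). *A* coin *is a variable ranging over $\mathbb{F}_p$. A* sampler *is an $\mathbb{F}_p$-valued function $P$ of $x\in\{0,1\}^n$ and finitely many coins. Its* degree *is its total degree in $x$ and the coins. It is* closed *if it does not depend on $x$. We write $P_w$ for the closed sampler obtained by setting $x=w$.*

Probabilities involving samplers are over uniform coins. A *copy* of a sampler is obtained by replacing its coins with new ones. **When we build an expression from named samplers, each occurrence is a separate copy.**

▶ **Definition 13** (Chains). *A* shift *substitutes $\rho+f$ for a coin $\rho$, where $f$ is a function of $x$ and coins other than $\rho$. A $(k,\ell)$-*chain *is a sequence of samplers, each obtained from the previous one by a shift or a renaming of coins. It contains at most $\ell$ shifts, and all its samplers and all its functions $f$ have degree at most $k$.*

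*We write $P\sim Q$ if $P$ and $Q$ are joined by a $(\mathrm{polylog}\,\lambda,\mathrm{poly}\,\lambda)$-chain.*

Chains can be reversed and concatenated. They preserve the output distribution at every $w$. When we assert $\sim$ for all inputs or all circuits, the bounds are uniform.

▶ **Lemma 14.** *Let $k\ge1$.*

1. *(Substitution.) Let $G:\mathbb{F}_p^m\to\mathbb{F}_p$ have degree at most $g$, where $g\ge1$. If $P_i$ and $Q_i$ are joined by a $(k,\ell_i)$-chain for each $i$, then $G(P_1,\dots,P_m)$ and $G(Q_1,\dots,Q_m)$ are joined by a $(gk,\sum_i\ell_i)$-chain.*
2. *(Absorption.) If $\deg P\le k$ and $r$ is a new coin, then $P+r$ and $r$ are joined by a $(k,1)$-chain.*
3. *(Controlled permutation.) Let $\rho$ be a vector of $m$ coins, and let $y$ be an input variable or another coin. Let $\Pi(y)$ be a permutation matrix for each value of $y$. If $\deg P\le k$, then $P$ is joined by a $(pk,2m)$-chain to the sampler obtained by substituting $\Pi(y)\rho$ for $\rho$.*

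**Proof.** For 1, rename coins so that the chains use disjoint sets of coins, and run the chains one after another. For 2, shift $r$ by $-P$.

For 3, rename $\rho$ to a vector $\rho'$ of new coins. Shift each $\rho'_i$ by $(\Pi(y)\rho)_i$, so that the argument of $P$ becomes $\rho'+\Pi(y)\rho$. Then shift each $\rho_i$ by $-(\Pi(y)^{-1}\rho')_i$, so that the argument becomes $\Pi(y)\rho$. Throughout, the arguments and the shifts are linear in $(\rho,\rho')$, with coefficients depending only on $y$. They therefore have degree at most $p$. ◀

## 3 Proofs of Main Results

### 3.1 Polynomials whose error does not depend on the circuit

Let $\psi(b_0,\dots,b_{p-1},r)$ equal $j$ if $b_j$ is the only nonzero entry among the $b_i$, and let it equal $r$ if there is no such $j$. For $\{0,1\}$-valued samplers $B$ and $A$, define
$$\mathsf{Pos}(B,A)=\psi(B,A,\dots,A,r),$$
with $p-1$ copies of $A$ and a new coin $r$.

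▶ **Lemma 15.** *Let $A,B$ be closed $\{0,1\}$-valued samplers with degree $\mathrm{polylog}\,\lambda$ and $\mathrm{poly}\,\lambda$ coins. Then*
$$\Pr[\mathsf{Pos}(B,A)\ne0]\le\Pr[B=0]+(p-1)\Pr[A=1].$$
*If $B\sim A$, then $\mathsf{Pos}(B,A)\sim c$, where $c$ is a single coin.*

**Proof.** The output is 0 whenever $B=1$ and all copies of $A$ are 0. This gives the inequality.

If $B\sim A$, substitution gives $\mathsf{Pos}(B,A)\sim\mathsf{Pos}(A,A)$. Take a new coin $c$. By a controlled permutation, rotate the $p$ blocks of coins of the copies of $A$ forward by $c$ positions. Then shift $r$ by $c$. In both cases of the definition of $\psi$, the output increases by $c$. We have reached $\mathsf{Pos}(A,A)+c$, and absorption gives $c$. ◀

We put circuits in a normal form. A *row gate* takes a $\lambda\times\lambda$ array of bits and outputs 1 if every row sums to 0 modulo $p$. A *tree of depth $i$* is a complete depth-$i$ formula of row gates whose leaves are variables or constants.

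With constants in its unused positions, one row gate can compute NOT, NOR, a negated $\mathsf{MOD}_p$, or either constant. It can also compute the identity, using a row that contains the input and $p-1$ ones. Two layers therefore simulate any gate of fan-in at most $\lambda$. So every circuit of depth at most $d$ and size at most $\lambda$ unfolds, in polynomial time, into a tree of depth $2d$.

▶ **Lemma 16.** *For each constant $i$, there is a closed sampler $K_i$ with $\Pr[K_i\ne0]\le\lambda^{-4}$ such that the following holds. From any tree of depth $i$ computing a function $f$, one can construct a sampler $P$ with*
$$P_w\sim f(w)+K_i\qquad\text{for every }w\in\{0,1\}^n.$$
*Both $P$ and $K_i$ have degree $\mathrm{polylog}\,\lambda$, use $\mathrm{poly}\,\lambda$ coins, and can be evaluated in time $\mathrm{poly}\,\lambda$.*

**Proof.** For $i=0$, let $P$ be the leaf and let $K_0=0$.

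For the inductive step, let $f_{jk}$ and $P_{jk}$, for $1\le j,k\le\lambda$, be the functions and samplers of the children of the root. Fix $w$. In this proof, every relation $\sim$ refers to samplers with $x$ set to $w$.

**Step 1: a sampler that is uniform when $f(w)=0$.** Let $K^+$ be the sum of $\lambda$ copies of $K_i$, so that $\Pr[K^+\ne0]\le\lambda^{-3}$. Define
$$B_j=\Big[\sum_kP_{jk}=0\Big],\qquad A_a=[\,a+K^+=0\,]\quad(a\in\mathbb{F}_p).$$
By induction and substitution, $B_j\sim A_{s_j}$, where $s_j=\sum_kf_{jk}(w)\in\mathbb{F}_p$. Put
$$Y_1=\sum_{j=1}^{\lambda}\sum_{a\ne0}\mathsf{Pos}(B_j,A_a),\qquad H_1=\sum_{j=1}^{\lambda}\sum_{a\ne0}\mathsf{Pos}(A_0,A_a).$$
If $f(w)=1$, then every $s_j$ is 0, so $Y_1\sim H_1$. If $f(w)=0$, then some $s_j$ is nonzero. Lemma 15 turns the summand with this $j$ and $a=s_j$ into a coin, which absorbs the other summands. In that case $Y_1$ is joined to a coin. Lemma 15 also gives $\Pr[H_1\ne0]\le p^2\lambda^{-2}$.

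**Step 2: a sampler that is uniform when $f(w)=1$.** Let $\mathsf{NZ}(Y)$ be the indicator that at least one of three copies of $Y$ is nonzero. With $r$ a coin, put
$$Y_0=\mathsf{Pos}(\mathsf{NZ}(Y_1),\mathsf{NZ}(H_1)),\qquad H_0=\mathsf{Pos}(\mathsf{NZ}(r),\mathsf{NZ}(H_1)).$$
If $f(w)=0$, then $Y_0\sim H_0$. If $f(w)=1$, then $Y_0$ is joined to a coin by Lemma 15. Moreover, $\Pr[H_0\ne0]\le p^{-3}+O(\lambda^{-2})$. So $H=H_0+H_1$ is zero with probability at least $3/4$.

**Step 3: making the error additive.** Let $W_0=Y_0+H_1$ and $W_1=H_0+Y_1$. For every other $b\in\mathbb{F}_p$, let $W_b$ be a new coin. By Steps 1 and 2, $W_b\sim H$ for $b=f(w)$, and every other $W_b$ is joined to a coin $r_b$.

With a new coin $a$, define
$$X=a+\sum_b[a=b]\,W_b,\qquad X^*=a+[a=0]\,H+\sum_{b\ne0}[a=b]\,r_b.$$
In $X$, replace the $W_b$ as just described, shift $a$ by the constant $f(w)$, and rename the $r_b$. This shows $X\sim f(w)+X^*$.

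The output of $X^*$ is a sample of $H$ with probability $1/p$, and is uniform otherwise. Hence $\Pr[X^*=0]-\Pr[X^*=b]\ge1/(2p)$ for every $b\ne0$.

**Step 4: reducing the error.** Let $t=\lceil40p^2\ln\lambda\rceil$. Let $\mathsf{Plur}:\mathbb{F}_p^t\to\mathbb{F}_p$ return the most frequent value, breaking ties by first occurrence. Adding a constant to all its arguments adds that constant to its output. Define
$$P=\mathsf{Plur}(X,\dots,X),\qquad K_{i+1}=\mathsf{Plur}(X^*,\dots,X^*).$$
Substitution gives $P_w\sim f(w)+K_{i+1}$. By Hoeffding's inequality,
$$\Pr[K_{i+1}\ne0]\le p\exp(-t/(8p^2))\le\lambda^{-4}.$$
The sampler $K_{i+1}$ depends on neither the tree nor $w$.

In one inductive step, the degrees of all samplers and chains grow by a factor of $O(\log\lambda)$. The numbers of coins and shifts, and the evaluation time, grow by polynomial factors. Since $i$ is constant, the stated bounds follow. ◀

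### 3.2 From one input to all inputs

Let $\theta=\lceil4p\ln\lambda\rceil$, and let $I$ be the product of $\theta+1$ coins. Then $\Pr[I\ne0]\le\lambda^{-4}$. Write $I^{(m)}$ for the sum of $m$ copies of $I$.

▶ **Lemma 17.** *Let $P,Q$ be samplers with degree $\mathrm{polylog}\,\lambda$ and $\mathrm{poly}\,\lambda$ coins. Suppose that $P_w\sim Q_w$ for every $w\in\{0,1\}^n$. Then $P+I^{(n+1)}$ and $Q+I^{(n+1)}$ are joined by a $(\mathrm{polylog}\,\lambda,\,2^n\mathrm{poly}\,\lambda)$-chain.*

**Proof.** For a prefix $u\in\{0,1\}^i$ and $j\le i$, let $\ell_j=[x_j\ne u_j]$. This is either $x_j$ or $1-x_j$. Using new coins $\xi_{a,j}$, for $0\le a\le\theta$ and $j\le i$, define
$$P^u=\Big(P+I+\sum_{j\le i}\ell_j\xi_{0,j}\Big)\prod_{a=1}^{\theta}\Big(1+\sum_{j\le i}\ell_j\xi_{a,j}\Big).$$
For the empty prefix, this is $P+I$. We use the same notation for other samplers in place of $P$.

**Splitting a prefix.** We claim that, for $i<n$,
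$$P^{u0}+P^{u1}\sim P^u+I.\tag{1}$$
Let $y=x_{i+1}$. Let $S(v;\rho)$ be the expression defining $P^{u0}$ with $v$ in place of $\ell_{i+1}$, where $\rho$ lists all its coins. The left side of (1) is $S(y;\rho)+S(1-y;\rho')$.

Apply the controlled permutation that swaps $\rho$ and $\rho'$ when $y=1$. The result is $S(0;\rho)+S(1;\rho')$. The first summand is $P^u$. In the second, factor number $a$ is the coin $\xi'_{a,i+1}$ plus terms that involve none of the coins $\xi'_{0,i+1},\dots,\xi'_{\theta,i+1}$. One shift per factor removes those terms and leaves a copy of $I$. This proves (1). The same relation holds for $Q$.

**A full input.** We claim that, for $w\in\{0,1\}^n$,
$$P^w\sim Q^w.\tag{2}$$
Expand $P$ as a polynomial in $\ell_1,\dots,\ell_n$ and its coins. The monomials containing no $\ell_j$ sum to $P_w$. As functions of the same coins, we therefore have $P=P_w+\sum_j\ell_jg_j$, where each $g_j$ has degree at most $\deg P$ and involves only $x$ and the coins of $P$.

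Shifting each $\xi_{0,j}$ by $-g_j$ turns $P^w$ into $(P_w)^w$. Likewise, $Q^w\sim(Q_w)^w$. The hypothesis and substitution give $(P_w)^w\sim(Q_w)^w$. This proves (2).

**Traversing the cube.** Choose $k=\mathrm{polylog}\,\lambda$ and $b=\mathrm{poly}\,\lambda$ so that every instance of (1) and (2) is a $(k,b)$-chain and all the samplers $P^u,Q^u,I$ have degree at most $k$. We show by induction on $m$ that, for $|u|=n-m$, the samplers $P^u+I^{(m)}$ and $Q^u+I^{(m)}$ are joined by a $(k,(3\cdot2^m-2)b)$-chain.

The case $m=0$ is (2). For $m>0$, use
$$\begin{aligned}P^u+I^{(m)}&\to P^{u0}+P^{u1}+I^{(m-1)}\to Q^{u0}+P^{u1}+I^{(m-1)}\\&\to Q^{u0}+Q^{u1}+I^{(m-1)}\to Q^u+I^{(m)}.\end{aligned}$$
The first and last steps are (1), and the middle steps are the inductive hypothesis. Each step takes place inside a sum, so the degree bound remains $k$. Taking $m=n$ proves the lemma. ◀

### 3.3 Noise that hides a shift

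Let $h:\{0,1\}^L\to\{0,1\}$ be as in Theorem 7. Write it as a complete binary tree of NAND gates of depth $m=O(\log\lambda)$, with literals at the leaves. Set
$$T=m(m+1),\qquad\nu=\lceil72T\ln p+18\ln(2\lambda^2)\rceil,\qquad\kappa=\lceil\log_p(2\nu)\rceil,$$
$$q=p^{4\kappa},\qquad s=4\kappa\nu,\qquad\sigma=(p-1)s,\qquad\delta=\lfloor2\sigma/3\rfloor.$$
All of these are $\mathrm{polylog}\,\lambda$, and $\kappa=O(\log\log\lambda)$. We identify $\mathbb{F}_q^\nu$ with $\mathbb{F}_p^s$ as vector spaces over $\mathbb{F}_p$.

#### 3.3.1 Secret sharing along an interactive proof

▶ **Lemma 18.** *There are an index set $\mathcal J$ of size at most $q^{4T}$, functions $\chi_j:\{0,1\}^L\to\{0,1\}$ of degree at most $4\kappa(p-1)$ over $\mathbb{F}_p$, and a randomized procedure that splits a secret $\pi\in\mathbb{F}_q^{\nu\times n}$ into shares $(\pi_j)_{j\in\mathcal J}$. Each share is a fixed linear combination of $\pi$ and uniformly random matrices. All of these are computable in quasi-polynomial time. Call $j$* open *for $z$ if $\chi_j(z)=1$.*

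1. *If $h(z)=0$, the joint distribution of the open shares does not depend on $\pi$.*
2. *If $h(z)=1$, there is a set $\mathcal J(z)$ of open indices such that*
$$\Psi(\pi w)=(-1)^T\sum_{j\in\mathcal J(z)}\Psi(\pi_jw)$$
*for every $w\in\{0,1\}^n$ and every polynomial $\Psi$ on $\mathbb{F}_q^\nu$ with $2\deg\Psi<q-1$.*

**Proof. Arithmetization.** Index the leaves of the NAND tree by their paths $y\in\{0,1\}^m$. Let $f_0^z$ be the multilinear extension over $\mathbb{F}_q$ of the leaf values on input $z$. For fixed $y\in\mathbb{F}_q^m$, the value $f_0^z(y)$ is affine in $z$. Consider the operators
$$\mathsf N_af=1-f|_{y_a=0}\cdot f|_{y_a=1},\qquad\mathsf L_af=(1-y_a)\,f|_{y_a=0}+y_a\,f|_{y_a=1}.$$
For $a=m,\dots,1$, apply $\mathsf N_a$ and then $\mathsf L_1,\dots,\mathsf L_m$. Each such block produces the multilinear extension of the gate values one level higher. We obtain polynomials $f_0^z,\dots,f_T^z$ of degree at most 2 in each variable, and $f_T^z$ is the constant $h(z)$.

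Suppose the $i$th operator acts on the variable $y_a$. Let $y[\alpha]$ be $y$ with that coordinate replaced by $\alpha$. Then
$$f_i^z(y)=\Gamma_i\big(y,\,f_{i-1}^z(y[0]),\,f_{i-1}^z(y[1])\big)$$
for a function $\Gamma_i$ that does not depend on $z$.

**Sharing.** We build a tree whose nodes are labeled by claims $(i,y,c)$. A claim is *true* for $z$ if $f_i^z(y)=c$. The root is labeled $(T,0,1)$ and holds the secret $\pi$. It is true exactly when $h(z)=1$.

Consider a node $(i,y,c)$ with $i>0$ that holds a matrix $\pi'$. For each univariate $g$ of degree at most 2 with $\Gamma_i(y,g(0),g(1))=c$, draw two new uniform matrices $\rho_1,\rho_2$. For each $\alpha\in\mathbb{F}_q\setminus\{0\}$, create a child
$$(i-1,\;y[\alpha],\;g(\alpha))\quad\text{holding}\quad\pi'+\alpha\rho_1+\alpha^2\rho_2.$$

Let $\mathcal J$ be the set of nodes with $i=0$, and let the shares be the matrices they hold. Each node has at most $q^4$ children, so $|\mathcal J|\le q^{4T}$. Nothing so far depends on $z$.

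For a node $j$ labeled $(0,y,c)$, let $\chi_j(z)=[f_0^z(y)=c]$. This is a conjunction of $4\kappa$ affine equations over $\mathbb{F}_p$, so its degree is at most $4\kappa(p-1)$.

At a node $(i,y,c)$ with $i>0$, let $g^*$ denote the polynomial $\alpha\mapsto f_{i-1}^z(y[\alpha])$.

**Privacy.** We show by induction on $i$ that the distribution of the open shares under a false node does not depend on the matrix held there. A false node with $i=0$ has no open share.

For $i>0$, different polynomials $g$ use independent randomness, so it suffices to consider one $g$. Since the node is false, $g\ne g^*$. The two polynomials agree at no more than two points, so at most two of the corresponding children are true. The matrices held by those children are uniform and independent, whatever $\pi'$ is. Conditioned on all the children's matrices, the subtrees are independent. By induction, each false child contributes a fixed distribution. This proves part 1.

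**Reconstruction.** At a true node, $g^*$ is among the polynomials used, and all its children are true. The polynomial $\alpha\mapsto\Psi((\pi'+\alpha\rho_1+\alpha^2\rho_2)w)$ has degree less than $q-1$, so its values over $\mathbb{F}_q$ sum to zero. Hence $\Psi(\pi'w)$ is minus the sum of the corresponding values at these children. Descending $T$ levels from the root proves part 2. ◀

#### 3.3.2 The noise and its hidden modes

Let $k=\mathrm{polylog}\,\lambda$ be a positive integer, which will bound the degree of our chains. Set
$$e=k\delta,\qquad D=p(e+\sigma)+\sigma,\qquad N=\dim R_D\le\min\{2^n,(n+1)^D\}.$$

For a secret $\pi$ and a string $z$, define a random polynomial $E(\pi,z)\in R_D$ as follows. Share $\pi$ using Lemma 18. For each $j\in\mathcal J$, draw independent uniform $t_j\in\mathbb{F}_p^s$ and $r_j\in R_{p(e+\sigma)}$. With $\mathsf{Tail}$ as in Lemma 11, put
$$Z_j(x)=[\,\pi_jx+t_j\in\mathsf{Tail}\,]\in R_\sigma,\qquad E(\pi,z)=\sum_{j\in\mathcal J}\chi_j(z)\,Z_j\,r_j.$$
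The *noise* is $E=E(0,z)$ for uniformly random $z$. Since each $t_j$ is uniform, a union bound gives, for every $w$,
$$\Pr[E(w)\ne0]\le q^{4T}\exp(-s/18)=\exp\!\big(-4\kappa(\nu/18-4T\ln p)\big)\le\frac1{2\lambda^2}.\tag{3}$$

For the rest of Section 3.3, fix any function $A:R_D\to\{0,1\}$. Let
$$\gamma=\max_\Phi\,\mathrm{corr}(A\circ\Phi,h),$$
where $\Phi:\{0,1\}^L\to R_D$ ranges over maps whose coordinates have degree at most $4\kappa(p-1)$.

Call a function $f:\{0,1\}^n\to\mathbb{F}_p$ *simple* if it is determined by $3\kappa\nu$ linear forms in $x$ over $\mathbb{F}_p$. Simple functions lie in $R_\sigma$, and scalar multiples of simple functions are simple.

▶ **Lemma 19.** *The span of the simple functions contains $R_{\delta+1}$.*

**Proof.** We have $\delta+1\le3\sigma/4=3\kappa\nu(p-1)$. So the variables of a monomial of degree at most $\delta+1$ can be divided into at most $3\kappa\nu$ groups, each of size at most $p-1$. For a group of size $a$, the identity
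$$a!\,x_1\cdots x_a=\sum_{S\subseteq\{1,\dots,a\}}(-1)^{a-|S|}\Big(\sum_{i\in S}x_i\Big)^a$$
expresses its product through powers of linear forms, because $a!$ is invertible modulo $p$. Multiply these expressions and expand. Each resulting term uses one linear form per group, so it is simple. ◀

▶ **Lemma 20.** *For every simple $f$, there is a secret $\pi$ as follows. Let $E^*=E(\pi,z)$, with $z$ uniform in $h^{-1}(1)$.*

1. *For every random $Y\in R_D$ independent of the noise, $\mathrm{Adv}_A(E+Y,E^*+Y)\le2\gamma$.*
2. *For every outcome of $z$, the shares and the offsets $t_j$ in $E^*$, there are $f'\in R_\delta$ and $B_j\in R_\sigma$ such that*
$$f=f'+\sum_{j\text{ open}}Z_jB_j.$$

**Proof.** Part 1 holds for every $\pi$. Fix $Y$, the shares, the $t_j$ and the $r_j$, all of which are independent of $z$. The map $z\mapsto E(\pi,z)+Y$ is then one of the maps $\Phi$. Therefore, changing $z$ from uniform in $h^{-1}(0)$ to uniform in $h^{-1}(1)$ changes the acceptance probability of $A$ by at most $\gamma$.

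Now start from $E$ and condition on $h(z)=0$. This costs at most $\gamma/2$. Change the secret from 0 to $\pi$. This costs nothing, by Lemma 18(1), because the noise involves only open shares. Finally, switch to $h(z)=1$, at cost at most $\gamma$.

For part 2, let $H\subseteq\mathbb{F}_q$ be an $\mathbb{F}_p$-subspace of dimension $3\kappa$. Identifying $\mathbb{F}_p^{3\kappa\nu}$ with $H^\nu$, we can write $f(x)=G(\pi x)$ for a matrix $\pi\in H^{\nu\times n}$ and a function $G:H^\nu\to\mathbb{F}_p$. This $\pi$ is our secret.

Interpolate $G$ by a polynomial $\Psi$ over $\mathbb{F}_q$ of degree less than $|H|$ in each variable. Then
$$2\deg\Psi\le2\nu(p^{3\kappa}-1)\le q-p^\kappa<q-1.$$
Let $\tau:\mathbb{F}_q\to\mathbb{F}_p$ be $\mathbb{F}_p$-linear with $\tau(1)=1$. Lemma 18(2) gives
$$f(x)=\sum_{j\in\mathcal J(z)}G_j(\pi_jx+t_j),\qquad\text{where }G_j(y)=(-1)^T\tau(\Psi(y-t_j)).$$

By Lemma 11, $G_j=G_j'+G_j''$, where $\deg G_j'\le\delta$ and $G_j''$ is supported on $\mathsf{Tail}$. Let $f'=\sum_{j\in\mathcal J(z)}G_j'(\pi_jx+t_j)$. Let $B_j=G_j''(\pi_jx+t_j)$ for $j\in\mathcal J(z)$, and let $B_j=0$ otherwise. The support condition gives $B_j=Z_jB_j$, which proves the claim. ◀

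#### 3.3.3 Hiding a shift

For a sampler $P$, let $\langle P\rangle$ be the random function of $x$ obtained by replacing each coin with an independent uniform element of $R_\delta$. If $\deg P\le k$, then $\langle P\rangle\in R_e$.

▶ **Lemma 21.** *If $P$ and $Q$ are joined by a $(k,\ell)$-chain, then*
$$\mathrm{Adv}_A(E+\langle P\rangle,\,E+\langle Q\rangle)\le8\ell eN\gamma.$$

**Proof.** Renaming coins does not change the distribution of $\langle P\rangle$, so it suffices to treat one shift. Fix the polynomials substituted for all coins other than the shifted one, and let $U_i$ denote a uniform element of $R_i$. Then
$$\langle P\rangle=F(U_\delta),\qquad\langle Q\rangle=F(U_\delta+g_0),$$
where $F(y)=\sum_{a<p}F_ay^a$, and $g_0$ and all the $F_a$ are fixed elements of $R_e$.

**Adding one term.** Let $\delta\le i<e$ and $g\in R_{e+\sigma}$. Let $\mu$ be a monomial of degree at most $i-\delta$, and let $f$ be simple. We claim that
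$$\mathrm{Adv}_A\big(E+F(U_i+g),\;E+F(U_i+g+\mu f)\big)\le4\gamma.\tag{4}$$
Take $E^*$ from Lemma 20 for this $f$. By part 1 of that lemma, it suffices to show that the two distributions are identical when $E^*$ replaces $E$.

Fix $z$, the shares and the offsets, and take $f'$ and the $B_j$ from part 2. Let
$$y_0=U_i+g+\mu f',\qquad y_1=U_i+g+\mu f.$$
Both lie in $R_{e+\sigma}$. Factoring differences of powers gives $F(y_1)-F(y_0)=(y_1-y_0)\,G$, with $\deg G\le e+(p-2)(e+\sigma)$. Hence
$$F(y_1)-F(y_0)=\sum_{j\text{ open}}Z_j\cdot(\mu B_jG),\qquad\deg(\mu B_jG)\le p(e+\sigma).$$
For each fixed $U_i$, the uniform polynomials $r_j\in R_{p(e+\sigma)}$ absorb this difference. So $E^*+F(y_1)$ and $E^*+F(y_0)$ have the same distribution. Since $\mu f'\in R_i$, the polynomial $y_0$ is distributed as $U_i+g$. This proves (4).

**Raising the degree by one.** By Lemma 19, every $v\in R_{i+1}$ lies in the span of the terms $\mu f$ allowed in (4). These terms lie in $R_{e+\sigma}$, which has dimension at most $N$, and they are closed under scalar multiples. So $v$ is a sum of at most $N$ of them.

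Apply (4) to one term at a time, and average over uniform $v\in R_{i+1}$. For every $g\in R_e$, we obtain
$$\mathrm{Adv}_A\big(E+F(U_i+g),\;E+F(U_{i+1}+g)\big)\le4N\gamma.$$

**Conclusion.** Summing over $i$, we may replace $U_\delta$ by $U_e$ at cost at most $4eN\gamma$. Do this for $g=0$ and for $g=g_0$. Since $U_e+g_0$ is distributed as $U_e$, the advantage for one shift is at most $8eN\gamma$. ◀

### 3.4 Proofs of Theorems 7 and 2

**Proof of Theorem 7.** Unfold $C$ into a tree of depth $2d$, and let $P_C$ be its sampler from Lemma 16. If $C$ and $C'$ are equivalent, then for every $w$,
$$(P_C)_w\sim C(w)+K_{2d}=C'(w)+K_{2d}\sim(P_{C'})_w.$$
By Lemma 17, $P_C+I^{(n+1)}$ and $P_{C'}+I^{(n+1)}$ are joined by a $(k,2^n\mathrm{poly}\,\lambda)$-chain. The bound $k=\mathrm{polylog}\,\lambda$ depends only on $\lambda$, $p$ and $d$. Use this $k$ in the definition of $E$, and let
$$\mathsf{Obf}_h(C)=E+\big\langle P_C+I^{(n+1)}\big\rangle\in R_D.$$

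**Security.** By Lemma 21 and $N\le2^n\le2^\lambda$, the advantage of any $A$ is at most
$$2^n\,\mathrm{poly}(\lambda)\cdot8eN\gamma\le2^{3\lambda}\gamma.$$
The maps $\Phi$ in the definition of $\gamma$ have degree at most $4\kappa(p-1)=O(\log\log\lambda)$.

**Correctness.** At a fixed $w$, the polynomials substituted for the coins take independent uniform values. So $\langle P_C\rangle(w)$ is distributed as $C(w)+K_{2d}$. With (3), the error probability is at most
$$\frac1{2\lambda^2}+\lambda^{-4}+(n+1)\lambda^{-4}\le\lambda^{-2}.$$

**Efficiency.** The degree $D$ is polylogarithmic, and $N$ and $|\mathcal J|$ are quasi-polynomial. After making all random choices, evaluate the output at the $N$ points of Hamming weight at most $D$. The coefficients are fixed linear combinations of these values, by Möbius inversion. This takes quasi-polynomial time.

Each value of $E$ has degree at most $4\kappa(p-1)+\sigma+1$ in the random choices. Each value of the other summand has degree at most $k$ in them. This gives property 3. ◀

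**Proof of Theorem 2.** Let $h$ be the XOR of $\lambda^2$ majorities, each on $2\lambda^3+1$ bits. It is balanced, and it has an efficiently constructible formula of depth $O(\log\lambda)$. Let $\mathsf{Obf}=\mathsf{Obf}_h$.

If $A$ is a test of degree $\lambda$, then $A\circ\Phi$ is a $\{0,1\}$-valued polynomial of degree $O(\lambda\log\log\lambda)$. By Lemma 10, its correlation with $h$ is at most $2^{-\lambda^2}$. Theorem 7 bounds the advantage by $2^{3\lambda-\lambda^2}\le2^{-\lambda}$. ◀

### 3.5 Obfuscation, witness encryption, and learning

**Proof of Corollary 3.** The obfuscator outputs $\lambda^2$ independent samples $c_{ij}$ of $\mathsf{Obf}(C)$, for $1\le i,j\le\lambda$. The evaluator computes
$$\mathsf{Eval}(c,w)=\bigvee_{i}\bigwedge_{j}\,[\,c_{ij}(w)\ne0\,].$$
If $C(w)=1$, each row fails with probability at most $1/\lambda$, so the error is at most $\lambda^{-\lambda}$. If $C(w)=0$, the error is at most $\lambda\cdot\lambda^{-2\lambda}$. A union bound over all $w$ gives correctness.

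With coefficients written in unary, $[c_{ij}(w)\ne0]$ is a $\mathsf{MOD}_p$ of ANDs of bits of $c$ and $w$. For fixed $w$, it is a single $\mathsf{MOD}_p$ gate. By Theorem 2(3), each bit of the obfuscation is a polylogarithmic-degree polynomial in quasi-polynomially many random bits. It is therefore a $\mathsf{MOD}_p$ of ANDs of quasi-polynomial size.

For security, a hybrid argument over the samples shows that tests of degree $\lambda$ have advantage at most $\lambda^22^{-\lambda}$. Let $A$ be an $\mathsf{AC}^0[p]$ circuit of size $S$ and depth $d'$, and suppose that $\beta=\lfloor\lambda^{1/d'}/p^2\rfloor\ge1$. Compose the polynomials of Lemma 9 with the unary encoding. The resulting tests have degree at most
$$(p-1)((p-1)\beta)^{d'}\le(p^2\beta)^{d'}\le\lambda.$$
So the advantage of $A$ is at most
$$\lambda^22^{-\lambda}+2S\cdot2^{-\beta}.\tag{5}$$
For constant $d'$ and $S\le2^{\lambda^{1/(2d')}}$, this is at most $2^{-\lambda^{1/(2d')}}$ when $\lambda$ is large. ◀

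**Proof of Corollary 4.** We use the construction of WE from iO in [13]. The Cook–Levin reduction preserves witnesses, so we may assume that the instance is a CNF $\varphi$. To encrypt $b$, apply Corollary 3 to the constant-depth circuit $b\wedge\varphi(x)$, with $\lambda$ a bound on its size. To decrypt with a satisfying assignment $w$, compute $\mathsf{Eval}(c,w)$.

If $\varphi$ is unsatisfiable, the circuits for $b=0$ and $b=1$ are equivalent, which gives security. For fixed $w$, decryption is a depth-three circuit that reads each ciphertext bit at most once. ◀

**Proof of Corollary 5.** As in [16, Lemma 52], the sampler picks a uniform bit $b$ and outputs an encryption of $b$ under $\varphi$, labeled by $b$. Take $|\varphi|\le\lambda\le\mathrm{poly}(|\varphi|)$. A satisfying assignment gives the decryption circuit, which proves the first claim.

The example length satisfies $\lambda\le M\le2^{(\log\lambda)^a}$ for a constant $a$. Let $\varepsilon=1/(2a)$. A circuit of depth at most $(\log M)^\varepsilon$ then has depth at most $\sqrt{\log\lambda}$. In (5), this gives
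$$\beta\ge\big\lfloor2^{\sqrt{\log\lambda}}/p^2\big\rfloor=(\log M)^{\omega(1)}.$$
If $\varphi$ is unsatisfiable, the prediction probability exceeds $1/2$ by at most half of (5). For $S=2^{\mathrm{polylog}\,M}$, this is $2^{-(\log M)^{\omega(1)}}$. ◀

**Proof of Corollary 6.** Suppose such a learner exists. Given $\varphi$, run it for its allotted time on examples from the sampler of Corollary 5. Reject if it does not output a circuit of the allowed depth. Otherwise, estimate the accuracy of that circuit on quasi-polynomially many new examples. Accept if the estimate exceeds $1/2$ by at least half the promised advantage.

If $\varphi$ is satisfiable, the learner's examples are within statistical distance $2^{\mathrm{polylog}\,M}\cdot2^{-|\varphi|}=o(1)$ of examples labeled exactly by the depth-three circuit. We therefore accept with probability at least the learner's success probability, say $2/3$, minus $o(1)$.

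If $\varphi$ is unsatisfiable, every circuit the learner can output has advantage $2^{-(\log M)^{\omega(1)}}$, and we accept with probability $o(1)$. Thus $\mathsf{SAT}\in\mathsf{BPTIME}[2^{\mathrm{polylog}\,n}]$. ◀

## 4 Concluding Remarks

For $\mathsf{AC}^0[p]$, both sides of the equivalence of Goldberg and Kabanets hold unconditionally at quasi-polynomial scale, and so does indistinguishability obfuscation. By Theorem 7, security against $\mathsf{ACC}^0$ or $\mathsf{TC}^0$ would follow from a sufficiently strong average-case lower bound for a function in $\mathsf{NC}^1$.

The most immediate question is whether the overhead can be made polynomial. That seems to require a succinct representation of the obfuscated polynomial that still hides the circuit. One can also ask whether $\mathsf{AC}^0$ circuits can be obfuscated against $\mathsf{AC}^0[p]$ with evaluation in $\mathsf{AC}^0$.

Our method cannot reach $\mathsf{P/poly}$ as it stands, since general circuits compute $h$. However, Sections 3.1 and 3.2 use no hardness, and Section 3.3 uses it only in Lemma 20(1). It would be interesting to know whether some other noise, perhaps over another space of functions, hides shifts from general circuits under a standard assumption.
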